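# Stable Coincidence Conditions for Harmonic Control with Compactly Supported Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** When does a trajectory of phasors come from a time signal, and how far is it from one that does? For the rectangular window of one period $T$, Blin, Riedinger, Daafouz, Grimaud and Feyel answered the first question by a differential "coincidence condition". We answer both questions for every compactly supported square integrable window, assuming only that the trajectory is locally square integrable. Once a delay factor is removed from the window, an integral condition is necessary and sufficient, and its residual bounds the distance to representable trajectories on both sides with optimal constants. We then determine all windows whose condition can be written as linear differential relations between pairs of phasors. For each of them we give the relations, the largest index gap that must be tested, and a distance estimate. For sine-power windows of one period we find the best constant, which is $T/\pi$ in the rectangular case. Finally, we show that any solution on $\mathbb R$ of the harmonic model of a linear periodic system, representable or not, yields a time-domain solution by noncausal averaging.

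**Index Terms:** Sliding Fourier decomposition, dynamic phasors, coincidence condition, window functions, harmonic modeling and control.

## I. Introduction

Harmonic models describe a signal by Fourier coefficients, or phasors, computed on a moving window. They turn Linear Time Periodic (LTP) systems into time-invariant ones and are a standard tool in power electronics [3], [4]. This description is redundant, so a control designed in the harmonic domain need not correspond to any time signal.

Blin et al. [1, Theorem 3] identified the constraint for the rectangular window of length $T=2\pi/\omega$. A locally bounded $\ell^2$-valued trajectory $X$ has a representative in the time domain if and only if its phasors are absolutely continuous and
$$\dot X_k(t)=e^{-jk\omega t}\dot X_0(t)\quad\text{a.e.},\qquad k\in\mathbb Z.\tag{1}$$
They deduced an equivalence between differential systems and their harmonic models, valid for trajectories satisfying (1). Grosso et al. [2, Theorem 3] extended (1) to a variable frequency by a change of time, and this is the most general version known to us. Both results concern a rectangular window of one period, and neither says anything about a trajectory that violates the condition slightly. Yet tapered windows are common [5], and a computed control usually satisfies (1) only approximately. We remove both limitations.

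Several of our tools are known. For finite-energy data, the projection onto the range of a short-time Fourier transform is classical [6], [7]. Cross-relations between channels come from blind identification [8], and reconstruction by Bézout identities from multichannel deconvolution [9]. The factorization of a window and the existence of a compactly supported dual are due to Ron and Ben-Artzi [10], [11]. Our rank argument is a standard one in the behavioral approach [12]. Golyshev and Mellit [13] showed that convolutions of exponentially weighted sine powers solve hypergeometric equations. In our language, this gives necessary relations between phasors for those windows. Our main contribution is to find relations that are also sufficient and stable, and to show that only windows built from these convolutions admit such relations.

Section II introduces the spaces and the windowed decomposition. Section III proves the coincidence condition for general windows, with two-sided distance bounds (Theorem 1). Section IV contains the main results on pairwise differential conditions: sufficiency and stability (Theorem 2), classification of the windows (Theorem 3), and best constants for sine powers (Theorem 4). The coincidence theorems of [1] and [2] correspond to the rectangular, zero-defect case of Theorem 4. Section V draws the consequences for dynamical systems, and Section VI treats the usual windows. Three borrowed properties are collected in the Appendix.

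**Notation:** We fix $T>0$ and set $\omega=2\pi/T$, $e_\zeta(t)=e^{j\omega\zeta t}$ for $\zeta\in\mathbb C$, and $D=(j\omega)^{-1}d/dt$. Derivatives are taken in the sense of distributions. The Fourier transform is $\hat f(\zeta)=\int f e_{-\zeta}$, so that $\widehat{Df}=\zeta\hat f$ and $\|f\|^2=T^{-1}\int_{\mathbb R}|\hat f|^2$. The symbol $\|\cdot\|$ denotes the norm of $L^2(\mathbb R)$ or $L^2(\mathbb R,\ell^2)$, with value $+\infty$ outside these spaces. Signals are scalar until Section V, and vector signals are treated componentwise. The constant $C$ may change from line to line.

## II. Preliminaries on Windows and Sliding Fourier Decomposition

Let $\mathcal E=L^2_{loc}(\mathbb R,\ell^2)$ and $\mathcal E_0=L^2(\mathbb R,\ell^2)$. To a trajectory $X\in\mathcal E$ we attach
$$Y_k=e_kX_k,\qquad \check X(\tau,t)=\sum_k X_k(t)e_k(\tau).$$
The second function is already used in [1]. By the Riesz–Fischer theorem, $X\mapsto\check X$ identifies $\mathcal E$ with the functions of $L^2_{loc}(\mathbb R^2)$ that are $T$-periodic in $\tau$. For any interval $J$ of length $T$, Parseval's identity gives
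$$\|X\|^2=\frac1T\int_J\int_{\mathbb R}|\check X(\tau,\tau+s)|^2\,d\tau\,ds.\tag{2}$$

**Definition 1.** A *window* is a nonzero compactly supported $w\in L^2(\mathbb R,\mathbb C)$. Its *length* is that of the convex hull of its support. The decomposition $X=\mathcal F_w(x)$ of $x\in L^2_{loc}$ is given by
$$X_k(t)=\int w(t-\tau)x(\tau)e^{-jk\omega\tau}d\tau,$$
and $x$ is then a *representative* of $X$. We write $H_w=\mathcal F_w(L^2_{loc})$ and
$$\operatorname{dist}(X,H_w)=\inf_{x\in L^2_{loc}}\|X-\mathcal F_w(x)\|\in[0,+\infty].$$

The setting of [1] is $w=T^{-1}\mathbf 1_{(0,T)}$. Put
$$W=\hat w,\qquad w_k=e_kw,\qquad W_k(\zeta)=\hat w_k(\zeta)=W(\zeta-k).$$
The $W_k$ are entire functions. The equality $X=\mathcal F_w(x)$ means that $Y_k=w_k*x$ for all $k$. Comparing Fourier coefficients in $\tau$, it also means that
$$\check X(\tau,\tau+s)=T\sum_m w(s-mT)\,x(\tau+mT).\tag{3}$$
This sum is locally finite, so $H_w\subset\mathcal E$. Taking $x=e_\zeta$ gives
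$$\sum_kW_k(\zeta)e_{-k}(s)=Te_{-\zeta}(s)\sum_m e^{2\pi j\zeta m}w(s-mT).\tag{4}$$
Hence $\zeta\mapsto(W_k(\zeta))_k$ is entire with values in $\ell^2$, and
$$\Phi(\zeta)=\sum_k|W_k(\zeta)|^2$$
is continuous and $1$-periodic on $\mathbb R$. If $w$ has length at most $T$, then $\Phi=T\|w\|^2$ on $\mathbb R$.

**Definition 2.** A window is *primitive* if the $W_k$ have no common complex zero. A *dual* of $w$ is a compactly supported $v\in L^2$ such that
$$T\int v(s)w(s-mT)\,ds=\delta_{m0},\qquad m\in\mathbb Z.$$

By (4), a window of length at most $T$ is primitive. It has the *canonical dual* $\bar w/(T\|w\|^2)$. By Property 1 of the Appendix, every primitive window has a dual. Moreover, every window $w$ is a finite combination of $T$-translates of a primitive window $\tilde w$, and $H_w=H_{\tilde w}$. It is therefore enough to describe $H_w$ for primitive windows.

## III. Coincidence Condition and Inverse Decomposition for General Windows

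In this section $w$ is primitive and $v$ is a dual of $w$. We begin with the inverse decomposition, which makes sense for every trajectory.

**Proposition 1.** Let $v_k(s)=e_k(s)v(-s)$. The formula
$$\mathcal G(X)(\tau)=\int v(s)\check X(\tau,\tau+s)\,ds=\sum_k(v_k*Y_k)(\tau)\tag{5}$$
defines a continuous map $\mathcal E\to L^2_{loc}$, which is bounded from $\mathcal E_0$ to $L^2$. The series converges in $L^2_{loc}$, and $\mathcal G(\mathcal F_w(x))=x$ for all $x\in L^2_{loc}$.

*Proof.* Let $v$ be supported in $[-NT,NT]$, with $N$ an integer. For every interval $I$, the Cauchy–Schwarz inequality and Parseval's identity give
$$\int_I|\mathcal G(X)|^2\le 2NT\|v\|^2\int_{I+[-NT,NT]}\|X(t)\|_{\ell^2}^2\,dt.$$
The two expressions in (5) agree when $X$ has finitely many nonzero components, and hence for all $X$ by this bound. The last assertion follows from (3) and Definition 2. ∎

For $X\in\mathcal E$, define the residuals
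$$R_{kl}=w_k*Y_l-w_l*Y_k,\qquad \rho(X)^2=\sum_{k<l}\|R_{kl}\|^2.$$
Let $\Phi_->0$ and $\Phi_+$ be the minimum and maximum of $\Phi$ on $\mathbb R$.

**Theorem 1 (Integral coincidence condition).** Let $w$ be primitive and $X\in\mathcal E$.

1. $X$ has a representative if and only if $R_{kl}=0$ for all $k,l$. The representative is then unique and equals $\mathcal G(X)$.
2. The following inequalities hold in $[0,+\infty]$, and both constants are optimal:
$$\Phi_-\operatorname{dist}(X,H_w)^2\le\rho(X)^2\le\Phi_+\operatorname{dist}(X,H_w)^2.\tag{6}$$
3. If $w$ has length at most $T$ and $v$ is the canonical dual, then
$$\|X-\mathcal F_w(\mathcal G(X))\|^2=\operatorname{dist}(X,H_w)^2=\frac{\rho(X)^2}{T\|w\|^2}.$$

*Proof.* Necessity in item 1 follows from the commutativity of convolution, and uniqueness from Proposition 1.

For sufficiency, suppose only that $\rho(X)<\infty$, and let $x=\mathcal G(X)$. Proposition 1 applied to the signal $Y_k$ gives $\sum_l v_l*w_l*Y_k=Y_k$. Therefore
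$$\sum_l v_l*R_{lk}=Y_k-w_k*x.$$
Since $\mathcal G$ is bounded on $\mathcal E_0$, we obtain $\|Y_k-w_k*x\|^2\le C\sum_l\|R_{lk}\|^2$. Summing over $k$ gives
$$\|X-\mathcal F_w(x)\|^2\le 2C\rho(X)^2,\tag{7}$$
which proves item 1.

Adding an element of $H_w$ to $X$ changes none of the quantities in items 2 and 3. If $\rho(X)$ or the distance is finite, (7) thus allows us to assume $X\in\mathcal E_0$. If both are infinite, there is nothing to prove.

For $X\in\mathcal E_0$, any $x$ with $\|X-\mathcal F_w(x)\|<\infty$ lies in $L^2$, by Proposition 1. We can therefore minimize frequency by frequency. Set
$$c=\Phi^{-1}\sum_k\overline{W_k}\,\hat Y_k\in L^2(\mathbb R),\qquad \varepsilon^2=\sum_k|\hat Y_k-cW_k|^2.$$
The distance is attained at $\hat x=c$, and its square is $T^{-1}\int\varepsilon^2$. For real $\zeta$ and $y\in\ell^2$, Lagrange's identity reads
$$\sum_{k<l}|W_k(\zeta)y_l-W_l(\zeta)y_k|^2=\Phi(\zeta)\min_{c\in\mathbb C}\sum_k|y_k-cW_k(\zeta)|^2.\tag{8}$$
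Hence $\rho(X)^2=T^{-1}\int\Phi\,\varepsilon^2$, and (6) follows.

For optimality, take $\hat Y_0=\mathbf 1_I\overline{W_1}$, $\hat Y_1=-\mathbf 1_I\overline{W_0}$ and all other components zero, and let the interval $I$ shrink to an extremum of $\Phi$.

Finally, the canonical dual satisfies $\hat v_k=\overline{W_k}/\Phi$ on $\mathbb R$. The minimizer is then $\mathcal G(X)$, which gives item 3. ∎

## IV. Differential Coincidence Conditions

The residuals of Theorem 1 involve the trajectory over a whole window. Condition (1) is simpler, since it compares two phasors at the same instant. We now determine when such a simplification exists.

**Definition 3.** A *pairwise differential relation* is an equation $P(t,D)X_k=Q(t,D)X_l$, where $k\ne l$ and $P,Q$ are linear differential operators of finite order with $C^\infty$ coefficients. A window *admits a differential coincidence condition* if $H_w$ is the solution set in $\mathcal E$ of some family of such relations.

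**Definition 4.** A window is *hypergeometric* if $\Psi(\zeta)=W(\zeta-1)/W(\zeta)$ is a rational function.

### A. Hypergeometric windows

Let $w$ be hypergeometric. For each $d\ge1$ the ratio $W_d/W_0$ is rational. We may thus fix polynomials $p_d,q_d$, with $p_d(\zeta)$ and $q_d(\zeta-d)$ coprime, such that
$$q_d(\zeta-d)W(\zeta-d)=p_d(\zeta)W(\zeta).$$
The *defect of gap $d$* of a trajectory $X$ is the sequence $E^d$ with components
$$E^d_k=q_d(D)X_{k+d}-e^{-jd\omega t}p_d(D)X_k.$$

Let $n_k(\zeta)\ge0$ be the order of vanishing of $W_k$ at $\zeta$. Define $d_w$ as the largest $d\ge1$ for which some $\zeta\in\mathbb C$ satisfies
$$n_i(\zeta)>\max\{n_0(\zeta),n_d(\zeta)\}\quad\text{for all }0<i<d.\tag{9}$$
This condition is empty for $d=1$. For $d\ge2$ it makes $\zeta$ a zero of $\Psi$ and $\zeta-d+1$ a pole of $\Psi$, so $d_w$ is finite.

For $k<l$, put $P_{kl}(\zeta)=p_{l-k}(\zeta-k)$ and $Q_{kl}(\zeta)=q_{l-k}(\zeta-l)$. These polynomials are coprime, and
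$$Q_{kl}W_l=P_{kl}W_k.\tag{10}$$
For a sequence $y$, write $L_{kl}(\zeta)y=Q_{kl}(\zeta)y_l-P_{kl}(\zeta)y_k$. We need three lemmas.

**Lemma 1.** We have $\deg p_1=\deg q_1\ge1$ and, at infinity,
$$\Psi(\zeta)=\kappa\big(1+\sigma/\zeta+O(\zeta^{-2})\big),\qquad|\kappa|=1,\quad\operatorname{Re}\sigma>\tfrac12.$$

*Proof.* Choose a real $\zeta$ at which no $W_k$ vanishes. The sequence $W_k(\zeta)$ is square summable at both ends, and $W_{k+1}(\zeta)/W_k(\zeta)=\Psi(\zeta-k)$. The ratio test forces $|\Psi(\infty)|=1$, so the degrees agree. Then
$$|\Psi(\zeta-k)|=1-\operatorname{Re}\sigma/k+O(k^{-2}).$$
Thus $|W_k(\zeta)|$ is comparable to $k^{-\operatorname{Re}\sigma}$ as $k\to+\infty$, and $\operatorname{Re}\sigma>1/2$. In particular $\Psi$ is not constant. ∎

**Lemma 2.** For $N\ge1$, let $M_N(\zeta)$ be the matrix acting on $(y_k)_{|k|\le N}$ whose rows are the $L_{kl}(\zeta)$ with $-N\le k<l\le N$ and $l-k\le d_w$. Then $M_N(\zeta)$ has rank $2N$ at every $\zeta\in\mathbb C$. Moreover, every $L_{kl}$ with $-N\le k<l\le N$ is a combination of its rows with polynomial coefficients.

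*Proof.* Fix $\zeta$ and write $n_k=n_k(\zeta)$. By (10) and coprimality, the equation $L_{kl}(\zeta)y=0$ has two nonzero coefficients when $n_k=n_l$. Otherwise, it says that the coordinate with the larger order vanishes.

Let $y\in\ker M_N(\zeta)$. We claim that, for distinct $k,l$ in either order,
$$\big[n_k<n_l\big]\ \text{ or }\ \big[n_k=n_l\text{ and }y_k=0\big]\quad\Longrightarrow\quad y_l=0.\tag{11}$$
This holds for $|k-l|\le d_w$ by the previous paragraph. For larger gaps we use induction. By maximality of $d_w$, some $i$ strictly between $k$ and $l$ satisfies $n_i\le\max(n_k,n_l)=n_l$. If $n_i<n_l$, apply (11) to $(i,l)$. If $n_i=n_l$, apply it to $(k,i)$ and then to $(i,l)$. This proves the claim.

If $k$ minimizes $n_k$ over $|k|\le N$, then (11) shows that $y_k=0$ implies $y=0$. The rank is therefore at least $2N$ everywhere. The kernel contains $(W_k(\zeta))_{|k|\le N}$, which is nonzero outside a discrete set. So all minors of size $2N+1$ vanish identically, and the rank is exactly $2N$.

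Since the rank is constant on $\mathbb C$, all nonzero invariant factors in the Smith form of $M_N$ equal $1$. A polynomial row lying in the row space over $\mathbb C(\zeta)$ is then a polynomial combination of the rows. Each $L_{kl}$ lies in that space, because by (10) it annihilates the kernel for generic $\zeta$. ∎

The next lemma is a discrete inequality of Hardy type.

**Lemma 3.** If $w$ is also primitive, there is $C$ such that, for all $\zeta\in\mathbb R$ and all $y\in\mathbb C^{\mathbb Z}$,
$$\inf_{c\in\mathbb C}\sum_k|y_k-cW_k(\zeta)|^2\le C\sum_{0<l-k\le d_w}|L_{kl}(\zeta)y|^2.$$

*Proof.* An integer shift of $\zeta$ only shifts the indices, so let $\zeta\in[0,1]$. Denote the sum on the right by $S$, and put $\epsilon_k=L_{k,k+1}(\zeta)y$. For large $k$,
$$y_{k+1}=\Psi(\zeta-k)y_k+\epsilon_k/Q_{k,k+1}(\zeta).$$
By Lemma 1, uniformly in $\zeta$,
$$|\Psi(\zeta-k)|^2=1-2\operatorname{Re}\sigma/k+O(k^{-2}),\qquad 1/Q_{k,k+1}(\zeta)=O(1/k).$$
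Choose $\eta>0$ with $1+2\eta<2\operatorname{Re}\sigma$. The inequality $|a+b|^2\le(1+\eta/k)|a|^2+(1+k/\eta)|b|^2$ gives, for all $k$ beyond some $N_0$,
$$k|y_{k+1}|^2\le(k-1-\eta)|y_k|^2+C|\epsilon_k|^2.$$
Summing over $k\ge N\ge N_0$ and telescoping, we obtain
$$\eta\sum_{k\ge N}|y_k|^2\le(N-1)|y_N|^2+CS.\tag{12}$$
On the negative side,
$$y_{-k-1}=\Psi(\zeta+k+1)^{-1}y_{-k}-\epsilon_{-k-1}/P_{-k-1,-k}(\zeta).$$
The coefficients obey the same estimates, so (12) also holds for the sequence $(y_{-k})$ after increasing $N_0$.

By primitivity and compactness, we can fix $N\ge N_0$ such that $(W_k(\zeta))_{|k|\le N}$ is nonzero for all $\zeta\in[0,1]$. By Lemma 2 this vector spans $\ker M_N(\zeta)$. The smallest nonzero singular value of $M_N(\zeta)$ is continuous, since the rank is constant, and so it is bounded away from zero on $[0,1]$.

Subtracting a multiple of $(W_k(\zeta))_k$ from $y$ leaves $S$ unchanged. We may thus assume that $(y_k)_{|k|\le N}$ is orthogonal to the kernel. Then $\sum_{|k|\le N}|y_k|^2\le CS$, and (12) bounds the two tails. ∎

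**Theorem 2 (Differential coincidence condition).** Let $w$ be a hypergeometric window. A trajectory $X\in\mathcal E$ has a representative if and only if
$$q_d(D)X_{k+d}=e^{-jd\omega t}p_d(D)X_k\qquad\text{for all }k\in\mathbb Z,\ 1\le d\le d_w.\tag{13}$$
There is a constant $C$, independent of $X\in\mathcal E$, such that
$$\operatorname{dist}(X,H_w)^2\le C\sum_{d=1}^{d_w}\|E^d\|^2.\tag{14}$$
The relations with $d<d_w$ are not sufficient.

*Proof.* Replacing $w$ by its primitive factor divides $W$ by a $1$-periodic entire function. This preserves $H_w$, $p_d$, $q_d$ and $d_w$, so we assume that $w$ is primitive. For $k<l$, set
$$F_{kl}=e_lE_k^{\,l-k}=Q_{kl}(D)Y_l-P_{kl}(D)Y_k.$$

*Necessity.* If $Y_k=w_k*x$ for all $k$, then $F_{kl}=0$ by (10).

*Sufficiency.* Choose polynomials $a,b$ with $aQ_{kl}+bP_{kl}=1$, and let $\psi_{kl}=a(D)w_k+b(D)w_l$. This distribution has compact support, and (10) gives $Q_{kl}\hat\psi_{kl}=W_k$ and $P_{kl}\hat\psi_{kl}=W_l$. Hence
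$$R_{kl}=\psi_{kl}*F_{kl}.\tag{15}$$
By Lemma 2, each $F_{kl}$ is a finite linear combination of derivatives of those with gap at most $d_w$. Under (13), all $F_{kl}$ and therefore all $R_{kl}$ vanish, and Theorem 1 applies.

*Estimate (14).* Suppose that its right side is finite. The $Y_k$ need not have Fourier transforms, so we work with the residuals. Each $F_{kl}$ is a finite sum of derivatives of $L^2$ functions. Its Fourier transform is thus a function, and so is $\hat R_{kl}=\hat\psi_{kl}\hat F_{kl}$. The definition of the residuals gives
$$w_0*R_{kl}=w_k*R_{0l}-w_l*R_{0k}.$$
Set $y_k=\hat R_{0k}/W_0$. For almost every real $\zeta$ we obtain
$$\hat R_{kl}=W_ky_l-W_ly_k=\hat\psi_{kl}\,L_{kl}y.$$
Since $\hat\psi_{kl}$ is a nonzero entire function, $L_{kl}y=\hat F_{kl}$ almost everywhere. By Lemma 3, for almost every $\zeta$ there is $c$ such that $(y_k-cW_k)_k\in\ell^2$. Applying (8) to this sequence and using Lemma 3 again,
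$$\sum_{k<l}|\hat R_{kl}|^2\le C\Phi_+\sum_{0<l-k\le d_w}|\hat F_{kl}|^2.$$
Integration in $\zeta$ and (6) yield (14).

*Minimality of $d_w$.* Let $d=d_w$, take $\zeta$ as in (9), and put $m=\max(n_0,n_d)$. Either $n_i\ge m$ for all $i\ge d$, or $n_i\ge m$ for all $i\le0$. Indeed, otherwise take the largest $k\le0$ and the smallest $l\ge d$ with order below $m$. Then $(k,l)\ne(0,d)$, and (9) holds at $\zeta-k$ with the larger gap $l-k$, a contradiction.

The two cases are symmetric, so consider the first, in which $n_d=m$. Set $y_i=W_i^{(m)}(\zeta)$ for $i>0$ and $y_i=0$ for $i\le0$. Then $y\in\ell^2$, $y_i=0$ for $i<d$, and $y_d\ne0$.

Differentiating (10) $m$ times shows that $L_{kl}(\zeta)y=0$ for $0<k<l$. If $k\le0$ and $l-k<d$, the same equality holds because $y_k=y_l=0$. However, $L_{0d}(\zeta)y=Q_{0d}(\zeta)y_d\ne0$, since $n_0\le n_d$. The trajectory defined by $Y_i=y_ie_\zeta$ thus satisfies all relations of gap less than $d$ and violates one of gap $d$. ∎

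### B. Classification of the windows

For $\alpha,\gamma\in\mathbb C$ with $\operatorname{Re}\alpha>-1$, let
$$g_{\alpha,\gamma}(s)=e^{\gamma s}\sin^\alpha(\pi s/T)\,\mathbf 1_{(0,T)}(s).$$

**Theorem 3 (Classification).** For any window $w$, the statements below are equivalent.

1. $w$ admits a differential coincidence condition in the sense of Definition 3.
2. $w$ is hypergeometric.
3. There are $\nu\ge1$, functions $g_i=g_{\alpha_i,\gamma_i}$, a polynomial $r$, a real number $s_0$ and finitely many constants $c_m$ such that
$$w=r(D)\sum_mc_m\,(g_1*\cdots*g_\nu)(\cdot-s_0-mT).$$

*Proof.* Theorem 2 gives $2\Rightarrow1$, and Property 2 of the Appendix gives $3\Rightarrow2$.

*Proof of $1\Rightarrow2$.* The integers $d$ for which $W_d/W_0$ is rational form a subgroup $\Lambda$ of $\mathbb Z$. Suppose that $1\notin\Lambda$.

Consider a relation of the defining family with $l-k\notin\Lambda$, and rewrite it as $P(t,D)Y_k=Q(t,D)Y_l$. Apply it to $\mathcal F_w(x)$ for all $x\in C_c^\infty$ and evaluate at a time $t_0$. This gives $P(t_0,D)w_k=Q(t_0,D)w_l$, that is,
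$$P(t_0,\zeta)W_k(\zeta)=Q(t_0,\zeta)W_l(\zeta).$$
As $W_l/W_k$ is not rational, both polynomials are zero for every $t_0$. So each nontrivial relation of the family involves a single class modulo $\Lambda$.

Take $0\ne x\in C_c^\infty$, and set $Y_k=w_k*x$ for $k\in\Lambda$ and $Y_k=0$ otherwise. This trajectory satisfies the whole family. But $R_{01}=-w_1*w_0*x$ is nonzero, whereas $R_{01}$ vanishes on $H_w$. This is a contradiction.

*Proof of $2\Rightarrow3$.* By Property 1 we may assume that $w$ is primitive. Write $n(\zeta)=n_0(\zeta)$. The difference $n(\zeta-1)-n(\zeta)$ is the order of $\Psi$ at $\zeta$. Hence $n$ is constant on each coset $\zeta+\mathbb Z$ containing no zero or pole of $\Psi$, and this constant is zero by primitivity.

On each of the finitely many remaining cosets, $n$ has constant values $n_-$ far to the left and $n_+$ far to the right. The sum of $n_--n_+$ over these cosets is $\deg p_1-\deg q_1$, which is zero by Lemma 1.

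Counted with multiplicity, the zeros of $W$ therefore consist of finitely many points and of equally many left and right progressions,
$$\{-a_i-1,-a_i-2,\dots\},\qquad\{b_i+1,b_i+2,\dots\},\qquad 1\le i\le\nu.$$
By enlarging the finite part, we can arrange that $\operatorname{Re}a_i\ge0$ and $\operatorname{Re}b_i\ge0$. Let $r$ be a polynomial whose zeros are the finite part, and let $g_i$ correspond to $(a_i,b_i)$ in Property 2.

The functions $W$ and $r\prod_i\hat g_i$ are entire of exponential type and have the same zeros. Hadamard's factorization theorem gives
$$W(\zeta)=c\,e^{\lambda\zeta}r(\zeta)\prod_i\hat g_i(\zeta).$$
Then $\kappa=e^{-\lambda}$, and $|\kappa|=1$ shows that $\lambda=-j\omega s_0$ with $s_0$ real. Finally $\nu\ge1$, since $W\in L^2(\mathbb R)$. ∎

### C. Sine-power windows

For the windows $g_{\alpha,0}$ with real $\alpha$, the best constant in (14) can be computed.

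**Theorem 4 (Optimal constant).** Let $\alpha>-1/2$ and let $w$ be a nonzero multiple of $\sin^\alpha(\pi s/T)\mathbf 1_{(0,T)}$. For $X\in\mathcal E$, define $\Delta(X)$ by
$$\Delta_k=\dot X_{k+1}-\tfrac{j\alpha\omega}{2}X_{k+1}-e^{-j\omega t}\big(\dot X_k+\tfrac{j\alpha\omega}{2}X_k\big).$$
Then $X\in H_w$ if and only if $\Delta(X)=0$. Moreover,
$$\operatorname{dist}(X,H_w)\le\frac{\|\Delta(X)\|}{\omega\sqrt{\lambda_\alpha}},\qquad\lambda_\alpha=\begin{cases}(\alpha+\frac12)^2,&\alpha\le\frac12,\\[2pt]2\alpha,&\alpha\ge\frac12,\end{cases}\tag{16}$$
and the constant is optimal.

*Proof.* Scaling $w$ does not change $H_w$, so let $w=g_{\alpha,0}$. On the strip $0<t-\tau<T$, put $\varphi=\pi(t-\tau)/T$ and $h(\tau,\varphi)=\check X(\tau,t)$. By (2), $\|X\|^2=\pi^{-1}\iint|h|^2$. By (3), the elements of $H_w$ correspond to $h=c(\tau)\sin^\alpha\varphi$ with $c\in L^2_{loc}$.

Property 2 gives $\Psi(\zeta)=(\zeta+\alpha/2)/(\zeta-1-\alpha/2)$. Thus $\Delta$ is a constant multiple of $E^1$, and it vanishes on $H_w$.

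Now suppose that $\Delta\in\mathcal E_0$. Termwise differentiation gives, as distributions on the open strip,
$$e_1(\tau)\check\Delta=(1-e^{-2j\varphi})\partial_t\check X-\tfrac{j\alpha\omega}2(1+e^{-2j\varphi})\check X=j\omega e^{-j\varphi}\big(\sin\varphi\,\partial_\varphi h-\alpha\cos\varphi\,h\big).$$
So $\partial_\varphi h$ is locally square integrable there. For almost every $\tau$, the function $h(\tau,\cdot)$ is locally absolutely continuous and belongs to $L^2(0,\pi)$. Write it as $f(\cot\varphi)\sin^\alpha\varphi$. The substitution $z=\cot\varphi$ gives
$$\int_0^\pi|h-c\sin^\alpha\varphi|^2d\varphi=\int_{\mathbb R}\frac{|f-c|^2}{(1+z^2)^{\alpha+1}}dz,$$
$$\int_0^\pi|\sin\varphi\,\partial_\varphi h-\alpha\cos\varphi\,h|^2d\varphi=\int_{\mathbb R}\frac{|f'|^2}{(1+z^2)^{\alpha}}dz.$$
Apply Property 3 with $\beta=\alpha+1$. The minimizing value $c(\tau)$ is the coefficient of the orthogonal projection of $h(\tau,\cdot)$ on $\sin^\alpha$, so $c\in L^2_{loc}$. Integration in $\tau$ proves (16), and produces a representative when $\Delta=0$.

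For optimality, take $h=\chi(\tau)f(\cot\varphi)\sin^\alpha\varphi$ with nonzero $\chi,f\in C_c^\infty(\mathbb R)$. This function has compact support in the open strip, so its periodic extension $\check X$ is smooth. The ratio $\|\Delta\|^2/\operatorname{dist}(X,H_w)^2$ equals $\omega^2$ times the Rayleigh quotient of $f$ in Property 3. Its infimum is $\omega^2\lambda_\alpha$. ∎

**Remark 1.** For the rectangular window, (16) reads
$$\operatorname{dist}(X,H_w)^2\le\frac{T^2}{\pi^2}\int_{\mathbb R}\sum_k\big|\dot X_{k+1}-e^{-j\omega t}\dot X_k\big|^2dt.\tag{17}$$
The condition $\Delta=0$ is (1) in the sense of distributions. We recover [1, Theorem 3] without assuming local boundedness or absolute continuity.

**Remark 2.** Let $\theta$ be an increasing $C^1$ diffeomorphism of $\mathbb R$. The variable-frequency decomposition of [2] is $\mathcal F^\theta(x)=\mathcal F_w(x\circ\theta^{-1})\circ\theta$, with $T=2\pi$ and $w$ rectangular. Theorems 1–4, applied to $X\circ\theta^{-1}$, extend the coincidence condition of [2] to other windows. In the rectangular case, for locally absolutely continuous phasors, (17) becomes
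$$\inf_x\int\|X-\mathcal F^\theta(x)\|_{\ell^2}^2\,\dot\theta\,dt\le4\int\sum_k\big|\dot X_{k+1}-e^{-j\theta}\dot X_k\big|^2\,\frac{dt}{\dot\theta}.$$

## V. Harmonic Modeling

All solutions in this section are defined on $\mathbb R$.

### A. Nonlinear systems

The equivalence of [1, Theorem 4] between time-domain and harmonic solutions holds for exactly the primitive windows.

**Proposition 2.** Let $w$ be primitive, let $x\in L^2_{loc}$ satisfy $f(\cdot,x(\cdot))\in L^1_{loc}$, and put $X=\mathcal F_w(x)$. Then $x$ agrees almost everywhere with a Carathéodory solution of $\dot x=f(t,x)$ if and only if
$$\dot X_k=w*\big(e_{-k}f(\cdot,x)\big)-jk\omega X_k,\qquad k\in\mathbb Z.\tag{18}$$
For every non-primitive window, this equivalence fails already for $f=0$.

*Proof.* Let $\psi$ be the distribution $\dot x-f(\cdot,x)$. Since $\dot X_k+jk\omega X_k=w*(e_{-k}\dot x)$, equation (18) says that $w_k*\psi=0$ for all $k$. This holds if $\psi=0$. Conversely, it implies $\mathcal F_w(\chi*\psi)=0$ for every $\chi\in C_c^\infty$, so $\psi=0$ by Proposition 1.

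If $w$ is not primitive, the common zeros of the $W_k$ are invariant under integer shifts, so one of them, $\zeta$, is nonzero. The nonconstant signal $x=e_\zeta$ has $\mathcal F_w(x)=0$, which solves (18) with $f=0$. ∎

### B. LTP systems and controls without a representative

Let $A$ and $B$ be $T$-periodic matrix functions in $L^2_{loc}$, with Fourier coefficients $A_k$ and $B_k$. Consider the system and its harmonic model
$$\dot x=A(t)x+B(t)u,\tag{19}$$
$$\dot X_k=\sum_l(A_{k-l}X_l+B_{k-l}U_l)-jk\omega X_k.\tag{20}$$
Here no coincidence condition is needed to return to the time domain.

**Theorem 5.** Let $w$ be primitive and let $X,U\in\mathcal E$ satisfy (20). Then $x=\mathcal G(X)$ and $u=\mathcal G(U)$ satisfy (19).

Suppose in addition that $w$ has length at most $T$, that $v$ is the canonical dual, and that $X,U\in\mathcal E_0$. If all square integrable solutions $(\tilde x,\tilde u)$ of (19) satisfy $\|\tilde x\|\le K\|\tilde u\|$, then
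$$\|X-\mathcal F_w(x)\|\le K\operatorname{dist}(U,H_w).$$

*Proof.* Comparing Fourier coefficients in $\tau$ turns (20) into the distributional equation
$$(\partial_t+\partial_\tau)\check X=A(\tau)\check X+B(\tau)\check U.$$
The functions $\xi(\tau,s)=\check X(\tau,\tau+s)$ and $\mu(\tau,s)=\check U(\tau,\tau+s)$ therefore satisfy $\partial_\tau\xi=A\xi+B\mu$. Test this equation against $\chi(\tau)\phi(s)$ with $\chi,\phi\in C_c^\infty$. By the Cauchy–Schwarz inequality and density, we may then take any compactly supported $\phi\in L^2$. Hence $(\int\phi\,\xi\,ds,\int\phi\,\mu\,ds)$ solves (19), and $\phi=v$ gives the first assertion.

For the second, let $J$ be an interval of length $T$ containing the support of $w$. Choose an orthonormal basis $(\phi_i)_{i\ge0}$ of $L^2(J)$ with $\phi_0=\bar w/\|w\|$. Each $\phi_i$ gives a square integrable solution $(x^i,u^i)$ of (19). By (2), (3) and Parseval's identity,
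$$T\operatorname{dist}(X,H_w)^2=\sum_{i\ge1}\|x^i\|^2\le K^2\sum_{i\ge1}\|u^i\|^2=K^2T\operatorname{dist}(U,H_w)^2.$$
Item 3 of Theorem 1 completes the proof. ∎

Under these assumptions and with the rectangular window, the phasors of $x$ differ from the planned trajectory $X$ by at most $K(T/\pi)\|\Delta(U)\|$. Computing $u$ requires one period of preview of $U$, so this result concerns planned controls and does not define a causal feedback.

## VI. Application to Usual Windows

Recall that $d_w=1$ unless a zero of $\Psi$ minus a pole of $\Psi$ is a positive integer.

*Cascaded moving averages.* For the convolution of $\nu$ rectangular windows of length $T$, we have $\Psi=\zeta^\nu/(\zeta-1)^\nu$ and $d_w=1$. The coincidence condition is
$$X_k^{(\nu)}=e^{-jk\omega t}X_0^{(\nu)}.$$

*Hann windows.* For length $T$, Theorem 4 with $\alpha=2$ gives the condition
$$\dot X_{k+1}-j\omega X_{k+1}=e^{-j\omega t}(\dot X_k+j\omega X_k),$$
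with optimal constant $T/(4\pi)$. For length $2T$, the transform $W$ is proportional to $(1-e^{-4\pi j\zeta})/(\zeta(4\zeta^2-1))$. Again $d_w=1$, and the condition is
$$D(D-\tfrac12)X_{k+1}=e^{-j\omega t}D(D+\tfrac12)X_k.$$

*Hamming window.* For $w=(0.54-0.46\cos\omega s)\mathbf 1_{(0,T)}$, the transform $W$ is proportional to
$$(1-e^{-2\pi j\zeta})\,\frac{4\zeta^2-27}{\zeta(\zeta^2-1)}.$$
Each of the zeros $\pm3\sqrt3/2$ is alone in its coset, and the integer coset gives no instance of (9) with $d\ge2$. Thus $d_w=2$. The relations between neighbouring phasors are not sufficient, and $X_k$ must also be compared with $X_{k+2}$.

*Mismatched rectangular window.* For length $LT$, the window is hypergeometric exactly when
$$\frac{1-e^{2\pi jL}e^{-2\pi jL\zeta}}{1-e^{-2\pi jL\zeta}}$$
is rational, that is, when $L$ is an integer. Any other length rules out a pairwise differential condition. The window is then primitive, and Theorem 1 applies directly.

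## VII. Conclusion

The coincidence condition extends to every compactly supported square integrable window, and the residual formed with the primitive factor measures the distance to representable trajectories (Theorem 1). It can be expressed by pairwise linear differential relations precisely for the hypergeometric windows (Theorem 3). For these windows a bounded index gap suffices and the test is stable (Theorem 2), with explicit best constants for sine powers (Theorem 4). For LTP systems, the estimates control the error made in implementing a planned harmonic control that has no representative (Theorem 5). We have not classified relations coupling three or more phasors, and we leave open the causal implementation of feedback laws without a representative.

## Appendix

The three properties below are known. We include a short proof of the first.

**Property 1 ([10], [11]).** Every primitive window has a dual. Every window is a finite sum $w=\sum_mc_m\tilde w(\cdot-mT)$, with $\tilde w$ primitive and $H_w=H_{\tilde w}$.

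*Proof.* As $v$ ranges over the compactly supported functions of $L^2$, the Laurent polynomials $T\sum_mz^m\int v(s)w(s-mT)ds$ form an ideal of $\mathbb C[z,z^{-1}]$. A point $z=e^{2\pi j\zeta}$ is a zero of this ideal exactly when $\sum_mz^mw(\cdot-mT)=0$. By (4), this means that $\zeta$ is a common zero of the $W_k$. For primitive $w$ the ideal has no zero, so it contains $1$, which gives a dual.

If $w$ is not primitive, take such a $z$ and set
$$w^\flat=\sum_{m\ge0}z^mw(\cdot-mT)=-\sum_{m<0}z^mw(\cdot-mT).$$
This window is shorter than $w$ by at least $T$, and $w=w^\flat-zw^\flat(\cdot-T)$. Hence $\mathcal F_w(x)=\mathcal F_{w^\flat}(x-zx(\cdot-T))$. The map $x\mapsto x-zx(\cdot-T)$ is onto $L^2_{loc}$, as one sees by solving period by period in both directions. So $H_w=H_{w^\flat}$. Repeating this step finitely many times leads to a primitive window. ∎

**Property 2 (Cauchy's beta integral; see [13, Section 4] and [14, Eq. 5.12.6]).** Let $\alpha=a+b$ and $\gamma=j\pi(b-a)/T$, with $\operatorname{Re}\alpha>-1$. There is a constant $c\ne0$ such that
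$$\hat g_{\alpha,\gamma}(\zeta)=\frac{c\,e^{-j\pi\zeta}}{\Gamma(1+a+\zeta)\,\Gamma(1+b-\zeta)}.$$
In particular, $\hat g_{\alpha,\gamma}(\zeta-1)/\hat g_{\alpha,\gamma}(\zeta)=(\zeta+a)/(\zeta-b-1)$.

**Property 3 (Bonnefont, Joulin and Ma [15, Theorem 3.1]).** For $\beta>1/2$, the largest $\lambda$ such that
$$\lambda\min_{c}\int_{\mathbb R}\frac{|f-c|^2}{(1+z^2)^\beta}dz\le\int_{\mathbb R}\frac{|f'|^2}{(1+z^2)^{\beta-1}}dz\qquad\text{for all }f\in C_c^\infty(\mathbb R)$$
is $(\beta-\frac12)^2$ if $\beta\le\frac32$, and $2(\beta-1)$ if $\beta\ge\frac32$.

The inequality extends to locally absolutely continuous $f$ with $\int|f|^2(1+z^2)^{-\beta}dz<\infty$. To see this, multiply $f$ by $\chi(z/M)$, where $\chi\in C_c^\infty$ equals $1$ on $[-1,1]$, mollify, and let $M\to\infty$. The cutoff error tends to zero because $(1+z^2)|\chi'(z/M)/M|^2$ is uniformly bounded for $M\ge1$ and vanishes for $|z|\le M$.
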